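\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}\sloppy
\begin{frontmatter}
\title{Does Color Always Lower the Kurtosis of Gaussian Samples?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Asymptotic expansions indicate that time correlation lowers the mean of Mardia's kurtosis under the Gaussian hypothesis. We ask whether this holds exactly, for every sample size $N$ and every spectrum, and prove that it does if and only if the dimension is one. For any zero-mean stationary scalar Gaussian process, the expected sample kurtosis lies between $3\nu/(\nu+2)$ and $3N/(N+2)$, where $\nu$ is an effective sample size, and only white noise attains the upper bound. No mixing condition is needed. The proof rests on a new inequality for inverses of Toeplitz matrices. A second inequality shows that the standardized samples have sub-Gaussian moments of all orders. In any dimension $p\ge2$ and for any $N>p$, some first-order moving average has a larger expected kurtosis than white noise. For time embeddings of oversampled signals, the excess can be an arbitrarily large factor when $p$ is large.
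\end{abstract}
\end{frontmatter}

\section{Introduction}

Kurtosis is a standard tool for detecting impulsive or nonlinear behavior in a Gaussian background. Recorded signals are rarely white, so one needs to know what time correlation alone can do to this statistic. In particular, one would like to know whether it can make a Gaussian signal look heavy-tailed on average.

Let $x(n)\in\RR^p$ be a zero-mean stationary Gaussian process. Write $S(\tau)=\E\{x(n)x(n-\tau)^T\}$ and assume that $S=S(0)$ is invertible. Let $\hat B_p(N)$ be Mardia's kurtosis \cite{Mardia} of $N$ consecutive samples. El Bouch, Michel and Comon \cite{EMC,EMC2} expanded its mean and variance for $p=1,2$, assuming square-summable covariances. Their scalar formula is
\begin{equation}\label{eq:emc}
\E\{\hat B_1\}=3-\frac6N-\frac{12}{N^2}\sum_{\tau=1}^{N-1}(N-\tau)\frac{S(\tau)^2}{S^2}+o\Big(\frac1N\Big).
\end{equation}
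The term due to color is never positive, and the same is true in their bivariate formula. This suggests the following question.
\begin{quote}
\textbf{Problem P:} Given $p$ and $N>p$, does white noise maximize $\E\{\hat B_p(N)\}$ among all zero-mean stationary Gaussian processes?
\end{quote}
An expansion cannot decide this, because its remainder is not uniform in the spectrum.

The effect of dependence on normality tests has been studied since \cite{Gasser,Moore}. Corrected skewness and kurtosis tests are given in \cite{LV,BN}, expansions of the bias in \cite{Bao}, and limit laws under long memory in \cite{Boutahar}. These results are asymptotic. Exact moments are available for independent samples, from Geary \cite{Geary} to the recent identities of \cite{NHO}. They use the independence between the statistic and the sample covariance, which fails for colored data. We know of no earlier result on Problem P.

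Our proofs involve the diagonal of the inverse of a Toeplitz matrix. Its trace is studied through two-sided prediction in \cite{KYZ}. The individual entries are related to ridge leverage scores, for which spectrum-free bounds are known \cite{Avron,Eldar}. Those bounds grow near the ends of the window and lose a logarithmic factor on summation. Problem P allows no loss at all, so different inequalities are needed.

\smallskip
\textbf{Contribution.} We solve Problem P for all $p$ and $N$.
\begin{itemize}
\item For $p=1$ the answer is yes (Theorem~\ref{th:scalar}). Moreover, the main part of (\ref{eq:emc}) is an exact lower bound, and its color term gives the loss relative to white noise up to universal constants. The formula gives the correct leading bias whenever there is no spectral line, which is much weaker than the mixing condition of \cite{EMC}.
\item For $p=1$ and every $q\ge2$, the expected standardized absolute moment of order $q$ is at most the Gaussian moment (Theorem~\ref{th:moments}). This gives an outlier threshold valid for every spectrum.
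\item For $p\ge2$ and every $N>p$ the answer is no: white noise is not even a local maximum (Theorem~\ref{th:multi}). For the time embeddings considered in \cite{EMC}, the mean can exceed the population value $p(p+2)$ when $p=5$, and no bound proportional to $p^2$ holds (Theorem~\ref{th:embed}).
\end{itemize}

Section~\ref{sec:def} fixes the notation and Section~\ref{sec:tools} establishes the tools. The scalar case occupies Sections~\ref{sec:scalar} and~\ref{sec:moments}, the multivariate case Section~\ref{sec:multi}, and time embedding Section~\ref{sec:embed}. One constant is computed in the appendices.

\section{Mardia's multivariate kurtosis}\label{sec:def}

As in \cite{EMC}, the mean is known to be zero and is not estimated:
\[
\hat B_p(N)=\frac1N\sum_{n=1}^N\big(x(n)^T\hat S^{-1}x(n)\big)^2,\qquad
\hat S=\frac1N\sum_{n=1}^Nx(n)x(n)^T .
\]
Let $X$ be the $N\times p$ matrix with rows $x(n)^T$, and let $P$ be the orthogonal projector onto its column space. Then $\hat B_p=N\sum_nP_{nn}^2$. For white noise, $P_{nn}$ is Beta$(p/2,(N-p)/2)$, so that
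\begin{equation}\label{eq:white}
\E\{\hat B_p\}=p(p+2)\frac{N}{N+2}.
\end{equation}
Mardia's factor $(N-1)/(N+1)$ corresponds to subtracting the sample mean.

When $p=1$ we may take $S=1$. Let $C=[S(m-n)]_{m,n=1}^N$ be the covariance matrix of the sample. It may be singular. Its eigenvalues $\lambda_j\ge0$ sum to $N$. The \emph{effective sample size} $\nu\in[1,N]$ is defined by
\[
\frac1\nu=\frac{\tr C^2}{N^2}=\frac1N+\frac2{N^2}\sum_{\tau=1}^{N-1}(N-\tau)S(\tau)^2 .
\]
Thus $\nu=N$ if and only if $C=I$, and (\ref{eq:emc}) reads $\E\{\hat B_1\}=3-6/\nu+o(1/N)$. For $q>0$, let $\mu_q$ be the absolute moment of order $q$ of $\mathcal N(0,1)$, and set
\[
z(n)=\frac{x(n)}{\hat S^{1/2}},\qquad \hat\mu_q=\frac1N\sum_{n=1}^N|z(n)|^q .
\]
In particular, $\hat B_1=\hat\mu_4$.

\section{Statistical and matrix tools}\label{sec:tools}

Throughout this section $p=1$. For a parameter $a>0$, define
\[
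Q=(I+aC)^{-1},\quad M=I-Q,\quad h_n=M_{nn},\quad s=\tr M,\quad L=\log\det(I+aC).
\]
We have $0<h_n<1$ and $a\,dL/da=s$. The map $a\mapsto L$ is an increasing bijection of $(0,\infty)$, so all these quantities can be viewed as functions of $L$. We also write
\[
\bar h=\frac sN,\qquad \tilde h=\frac1s\sum_nh_n^2,\qquad h_*=1-e^{-L/N}.
\]
For white noise, $h_n=h_*$ for every $n$. The lemmas play the following roles:\\
\indent -- Lemma~\ref{lem:rep} expresses $\E\{\hat\mu_q\}$ as an integral over $L$.\\
\indent -- Lemmas~\ref{lem:diag} and~\ref{lem:key} compare $\tilde h$ with its white noise value $h_*$.\\
\indent -- Lemma~\ref{lem:point} bounds each $h_n$ separately.\\
\indent -- Lemma~\ref{lem:low} bounds $s$ from below.

\subsection{An integral representation}

We use the classical Laplace transform method for ratios of quadratic forms \cite{Magnus}, with $L$ as the variable of integration.

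\begin{lemma}\label{lem:rep}
For every $q>0$,
\begin{equation}\label{eq:rep}
\E\{\hat\mu_q\}=\frac{\mu_q}{2^{q/2}\Gamma(q/2)}\int_0^\infty\sum_{n=1}^N\frac{h_n}{s}\,(Nh_n)^{q/2-1}\,e^{-L/2}\,dL .
\end{equation}
In particular,
\begin{equation}\label{eq:rep4}
\E\{\hat B_1\}=\frac34\int_0^\infty N\tilde h\;e^{-L/2}\,dL .
\end{equation}
\end{lemma}

\begin{proof}
Write
\[
\|X\|^{-q}=\frac1{2^{q/2}\Gamma(q/2)}\int_0^\infty a^{q/2}e^{-a\|X\|^2/2}\,\frac{da}a .
\]
Multiplying the law $\mathcal N(0,C)$ by $e^{-a\|X\|^2/2}$ gives $e^{-L/2}$ times the law $\mathcal N(0,M/a)$. Hence
\[
a^{q/2}\,\E\big\{|x(n)|^qe^{-a\|X\|^2/2}\big\}=\mu_q\,h_n^{q/2}e^{-L/2}.
\]
Sum over $n$, multiply by $N^{q/2-1}$, integrate, and use $da/a=dL/s$.
\end{proof}

\subsection{The diagonal of the inverse of a Toeplitz matrix}

Let $C_n$ be the leading $n\times n$ block of $C$, and put $\varphi_n=1-[(I+aC_n)^{-1}]_{nn}$. Suppose that $\sqrt a\,x$ is observed in unit white noise. Then $\varphi_n$ is the filtering error at time $n$, and $h_n$ is the smoothing error. Parts (i) and (ii) below are standard, and (iii) follows from Trench's recursion \cite{Trench}.

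\begin{lemma}\label{lem:diag}
For all $m,n\in\{1,\dots,N\}$:
\begin{itemize}
\item[(i)] $h_n=h_{N+1-n}$;
\item[(ii)] $\varphi_1\ge\dots\ge\varphi_N=h_1$, $\;h_n\le\varphi_n$, and $\prod_n(1-\varphi_n)=e^{-L}$;
\item[(iii)] $|h_m-h_n|\le h_1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Reversing the order of rows and columns leaves $C$, and hence $Q$, unchanged.

(ii) Let $(w_1,\dots,w_N)\sim\mathcal N(0,I+aC)$. Then $1/(1-\varphi_n)$ is the variance of $w_n$ given $w_1,\dots,w_{n-1}$, and $1/(1-h_n)$ is its variance given all the other entries. Further conditioning decreases the variance. This gives $h_n\le\varphi_n$ and, by stationarity, $\varphi_{n+1}\le\varphi_n$. Also $\varphi_N=h_N=h_1$. The product of the successive conditional variances is $\det(I+aC)$.

(iii) For $1\le k\le N-1$, let $\alpha_k=Q_{1,k+1}^2/Q_{11}$. Deleting either the first or the last row and column of $I+aC$ leaves $I+aC_{N-1}$. Call its inverse $Q'$. The block inversion formula and the reversal symmetry give
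\[
Q_{k+1,k+1}=Q'_{kk}+\alpha_k,\qquad Q_{kk}=Q'_{kk}+\alpha_{N-k}.
\]
Thus $h_{k+1}-h_k=\alpha_{N-k}-\alpha_k$. It follows that $h_m-h_n$ is the difference of two numbers in $[0,\sum_k\alpha_k]$. Since $Q^2\preceq Q$,
\[
\sum_k\alpha_k=\frac{(Q^2)_{11}-Q_{11}^2}{Q_{11}}\le1-Q_{11}=h_1 .\qedhere
\]
\end{proof}

The next lemma is the main step. An individual $h_n$ may exceed $h_*$, but the weighted average $\tilde h$ never does.

\begin{lemma}\label{lem:key}
We have $\bar h\le\tilde h\le h_*$. Moreover, with $\theta=a\max_j\lambda_j$,
\begin{equation}\label{eq:stab}
\tilde h-\bar h\le\frac{2\theta}{1+\theta}\,(h_*-\bar h).
\end{equation}
\end{lemma}

\begin{proof}
The bound $\bar h\le\tilde h$ is the Cauchy--Schwarz inequality. Let $U=\max_nh_n$. By Lemma~\ref{lem:diag}(i), $U=h_k$ for some $k\ge(N+1)/2$. For $n\le(N+1)/2$, Lemma~\ref{lem:diag}(i)--(ii) gives
\[
\varphi_n\ge\varphi_k\ge U,\qquad \varphi_{N+1-n}\ge\max(h_n,h_1).
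\]
By symmetry, $\varphi_n+\varphi_{N+1-n}\ge U+\max(h_n,h_1)$ for every $n$. The arithmetic--geometric mean inequality, applied to the numbers $1-\varphi_n$, gives $h_*\ge\frac1N\sum_n\varphi_n$. Therefore
\begin{equation}\label{eq:half}
h_*\ge\frac U2+\frac1{2N}\sum_n\max(h_n,h_1).
\end{equation}
By Lemma~\ref{lem:diag}(iii), $U-h_1\le h_n$. Since $\max(h_n,U-h_n)\ge U/2\ge\bar h/2$,
\[
U-\max(h_n,h_1)\le\min(U-h_n,h_n)\le\frac{2h_n(U-h_n)}{\bar h}.
\]
Inserting this in (\ref{eq:half}) yields
\[
U-h_*\le\frac1s\sum_nh_n(U-h_n)=U-\tilde h ,
\]
that is, $\tilde h\le h_*$.

For (\ref{eq:stab}), let $u=\min_nh_n$. Averaging $(U-h_n)(h_n-u)\ge0$ over $n$ gives
\[
\tilde h-\bar h\le(U-\bar h)(1-u/\bar h).
\]
By (\ref{eq:half}), $U-\bar h\le2(h_*-\bar h)$. Finally, $aC/(1+\theta)\preceq M\preceq aC$, so
\begin{equation}\label{eq:hrange}
\frac a{1+\theta}\le h_n\le a
\end{equation}
and $1-u/\bar h\le\theta/(1+\theta)$.
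\end{proof}

In the observation model above, $L/2$ is the mutual information between signal and observations. Known identities relate it to \emph{time averages} of estimation errors \cite{GSV}. The following bound holds at each instant, including the two ends of the window.

\begin{lemma}\label{lem:point}
For every $n$, $h_n\le L/N$.
\end{lemma}

\begin{proof}
Choose vectors $v_1,\dots,v_N\in\RR^N$ with Gram matrix $aC$, and let $W=I+\sum_kv_kv_k^T$. Then $h_n=v_n^TW^{-1}v_n$ and $L=\log\det W$. Fix $n$, put $t=(n-\frac12)/N$, and write $W=tW_-+(1-t)W_+$, where
\[
W_-=I+\frac1t\Big(\sum_{k<n}v_kv_k^T+\tfrac12v_nv_n^T\Big),\quad
W_+=I+\frac1{1-t}\Big(\sum_{k>n}v_kv_k^T+\tfrac12v_nv_n^T\Big).
\]
Let $r_k=t^{-1}v_k^T\big(I+t^{-1}\sum_{j<k}v_jv_j^T\big)^{-1}v_k$. Removing the term $j=1$ from the definition of $r_{k+1}$ can only increase it. The result equals $r_k$, because the Gram matrix is Toeplitz. Hence $r_{k+1}\le r_k$.

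We now use rank-one updates and the bounds $\log(1+r)\ge r/(1+r/2)$ and $\log(1+r/2)\ge(r/2)/(1+r/2)$:
\[
\log\det W_-=\sum_{k<n}\log(1+r_k)+\log\Big(1+\frac{r_n}2\Big)
\ge\frac{(n-\frac12)\,r_n}{1+r_n/2}=N\,v_n^TW_-^{-1}v_n .
\]
Reversing time gives the same inequality for $W_+$. On positive definite matrices, $W\mapsto v^TW^{-1}v$ is convex and $\log\det$ is concave. Therefore
\[
Nh_n\le t\log\det W_-+(1-t)\log\det W_+\le L .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low}
We have $s\ge\nu(1-e^{-L/\nu})$.
\end{lemma}

\begin{proof}
Let $b_j=a/(1+a\lambda_j)$, so that $M$ has eigenvalues $\lambda_jb_j$. As $\lambda_j$ increases, $b_j$ decreases and $\lambda_jb_j$ increases. Apply Chebyshev's sum inequality twice, with weights $\lambda_j/N$:
\[
\tr M^2=\sum_j\lambda_j(\lambda_jb_j)b_j\le\frac sN\sum_j\lambda_j^2b_j\le\frac{s^2}{N^2}\sum_j\lambda_j^2=\frac{s^2}\nu .
\]
Since $a\,ds/da=s-\tr M^2$, we obtain $ds/dL\ge1-s/\nu$. Integrate from $L=0$, where $s=0$.
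\end{proof}

\section{Mean of $\hat B_1(N)$ in the scalar case $(p=1)$}\label{sec:scalar}

\begin{theorem}\label{th:scalar}
For every $N$ and every zero-mean stationary scalar Gaussian process,
\begin{equation}\label{eq:main}
\boxed{\;\frac{3\nu}{\nu+2}\le\E\{\hat B_1(N)\}\le\frac{3N}{N+2}\;}
\end{equation}
and
\begin{equation}\label{eq:deficit}
\frac1{500}\Big(\frac1\nu-\frac1N\Big)\le\frac{3N}{N+2}-\E\{\hat B_1(N)\}\le6\Big(\frac1\nu-\frac1N\Big).
\end{equation}
In particular, the upper bound in (\ref{eq:main}) is attained if and only if $C=I$. Furthermore, along any sequence of sample sizes and processes such that $\nu\to\infty$,
\begin{equation}\label{eq:asym}
\E\{\hat B_1(N)\}=3-\frac6\nu+o\Big(\frac1\nu\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Proof of (\ref{eq:main}).} By Lemmas~\ref{lem:key} and~\ref{lem:low},
\[
\nu(1-e^{-L/\nu})\le N\tilde h\le N(1-e^{-L/N}).
\]
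Insert these bounds in (\ref{eq:rep4}) and use, for $k>0$,
\[
\frac34\int_0^\infty k(1-e^{-L/k})e^{-L/2}dL=\frac{3k}{k+2}.
\]

\emph{Proof of (\ref{eq:deficit}).} The upper bound follows from (\ref{eq:main}). For the lower bound, put $y=aN$, so that $dL=s\,dy/y$ and
\begin{equation}\label{eq:D}
\frac{3N}{N+2}-\E\{\hat B_1\}=\frac34\int_0^\infty N(h_*-\tilde h)\,e^{-L/2}\,\frac sy\,dy .
\end{equation}
The integrand is nonnegative, so we may keep only $y\le1$. We have $L\le y$ and $\theta\le y$. By (\ref{eq:hrange}) and (\ref{eq:stab}),
\[
\frac sy\ge\frac1{1+y},\qquad h_*-\tilde h\ge\frac{1-y}{1+y}\,(h_*-\bar h).
\]
Now $h_*-\bar h$ is the arithmetic mean minus the geometric mean of the numbers $q_j=1/(1+a\lambda_j)$. For numbers in $(0,1]$, this difference is at least half their empirical variance \cite{CF}. For $i\ne j$ we have $\lambda_i+\lambda_j\le N$, hence $|q_i-q_j|\ge ae^{-y}|\lambda_i-\lambda_j|$. The empirical variance of the $\lambda_j$ is $N/\nu-1$. Thus
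\[
N(h_*-\bar h)\ge\tfrac12\,y^2e^{-2y}\Big(\frac1\nu-\frac1N\Big).
\]
Using $1+y\le e^y$, we see that (\ref{eq:D}) is at least $1/\nu-1/N$ times
\[
\frac38\int_0^1y^2(1-y)e^{-9y/2}dy\ \ge\ \frac{e^{-27/10}}{32}\ >\ \frac1{500}.
\]
Here we applied Jensen's inequality to the weight $y^2(1-y)$, which has mass $1/12$ and mean $3/5$.

\emph{Proof of (\ref{eq:asym}).} By (\ref{eq:main}), $\nu(3-\E\{\hat B_1\})\le6$. On the other hand,
\[
3-\E\{\hat B_1\}=\frac34\int_0^\infty(L-N\tilde h)\,e^{-L/2}\,\frac sy\,dy ,
\]
and the integrand is nonnegative because $N\tilde h\le Nh_*\le L$. Fix $y$. Then $\theta\le y/\sqrt\nu\to0$, so $s\to y$, $L\to y$, and
\[
L-s=\sum_j\Big[\log(1+a\lambda_j)-\frac{a\lambda_j}{1+a\lambda_j}\Big]=(1+o(1))\frac{y^2}{2\nu}.
\]
By (\ref{eq:stab}), $0\le N(\tilde h-\bar h)\le2\theta(L-s)$. Hence $\nu(L-N\tilde h)\to y^2/2$. Fatou's lemma gives
\[
\liminf\nu\,(3-\E\{\hat B_1\})\ge\frac38\int_0^\infty y^2e^{-y/2}dy=6 .\qedhere
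\]
\end{proof}

The lower bound in (\ref{eq:main}) is also sharp. If $k$ divides $N$ and $x$ repeats $k$ independent samples periodically, then $\nu=k$ and $\E\{\hat B_1\}=3k/(k+2)$. Since $3\nu/(\nu+2)>3-6/\nu$, formula (\ref{eq:emc}) without its remainder always underestimates the mean.

\begin{corollary}
For a fixed process, $\E\{\hat B_1(N)\}\to3$ if and only if the spectral measure has no atom. In that case $3-\E\{\hat B_1(N)\}\sim6/\nu$.
\end{corollary}

\begin{proof}
By Wiener's lemma, $1/\nu$ tends to the sum of the squared atoms of the normalized spectral measure. Apply (\ref{eq:deficit}) and (\ref{eq:asym}).
\end{proof}

\begin{remark}\label{rem:nonstat}
Stationarity cannot be weakened to identical marginals. Take $x(1)=g_1$ and $x(2)=\dots=x(N)=g_2$, with $g_1,g_2$ independent and standard normal. On the event $(N-1)g_2^2\le g_1^2$ we have $\hat B_1\ge N/4$. Therefore
\[
\E\{\hat B_1\}\ge\frac N{2\pi}\arctan\frac1{\sqrt{N-1}}\sim\frac{\sqrt N}{2\pi}.
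\]
\end{remark}

\section{Other standardized moments in the scalar case}\label{sec:moments}

\begin{theorem}\label{th:moments}
Fix $N$. Among zero-mean stationary scalar Gaussian processes, white noise minimizes $\E\{\hat\mu_q\}$ for $0<q\le2$ and maximizes it for $2\le q\le4$. For every such process,
\begin{equation}\label{eq:mom}
\boxed{\;\E\{\hat\mu_q\}\le\mu_q\quad\text{for all }q\ge2.\;}
\end{equation}
Consequently, for all $t>0$,
\begin{equation}\label{eq:tail}
\mathbb P\Big\{\max_{1\le n\le N}|z(n)|\ge t\Big\}\le2Ne^{-t^2/2}.
\end{equation}
\end{theorem}

\begin{proof}
In (\ref{eq:rep}), the weights $h_n/s$ sum to one and give $h_n$ the mean $\tilde h\le h_*$. The function $h\mapsto h^{q/2-1}$ is convex and nonincreasing for $q\le2$. It is concave and nondecreasing for $2\le q\le4$. By Jensen's inequality, the sum in (\ref{eq:rep}) is at least $(Nh_*)^{q/2-1}$ in the first case and at most that in the second. This is its value for white noise.

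For any $q\ge2$, Lemma~\ref{lem:point} bounds the same sum by $L^{q/2-1}$. Since $\int_0^\infty L^{q/2-1}e^{-L/2}dL=2^{q/2}\Gamma(q/2)$, we obtain (\ref{eq:mom}).

Summing over even $q$ gives $\sum_n\E\{\cosh(tz(n))\}\le Ne^{t^2/2}$. Markov's inequality and $\cosh(t^2)\ge e^{t^2}/2$ yield (\ref{eq:tail}).
\end{proof}

Thus the rule that rejects when $\max_n|z(n)|\ge\sqrt{2\log(2N/\alpha)}$ has level at most $\alpha$ for every $N$ and every spectrum. This is the usual threshold for a known variance, although here the variance is estimated from the same record, possibly very poorly. In the example of Remark~\ref{rem:nonstat}, (\ref{eq:tail}) fails for large $N$.

\section{Mean of $\hat B_p(N)$ in the multivariate case $(p\ge2)$}\label{sec:multi}

When $p=2$ and $S=I$, the color term of \cite{EMC} vanishes if $S(\tau)$ is antisymmetric for all $\tau\ne0$. For such processes, Problem P is decided at a higher order. Let $J$ be the $p\times p$ matrix with $J_{21}=1$, $J_{12}=-1$ and zeros elsewhere. For $|\varepsilon|<1/2$, consider
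\begin{equation}\label{eq:MA}
S(0)=I,\qquad S(\pm1)=\pm\varepsilon J,\qquad S(\tau)=0\ \text{ for }|\tau|\ge2 .
\end{equation}
The spectral density has eigenvalues $1\pm2\varepsilon\sin\omega$ and, if $p>2$, $1$. Hence (\ref{eq:MA}) is the covariance of a first-order moving average. Every one-dimensional projection of this process is white noise.

\begin{theorem}\label{th:multi}
Let $p\ge2$ and $N>p$. For the Gaussian process (\ref{eq:MA}), as $\varepsilon\to0$,
\[
\boxed{\;\E\{\hat B_p\}=\frac{p(p+2)N}{N+2}+\frac{16\,(N-p)(N-p+2)\;\varepsilon^4}{(N^2-1)(N+2)(N+4)(N+6)}+O(\varepsilon^6).\;}
\]
In particular, white noise is not a local maximum of the mean.
\end{theorem}

\begin{proof}
\emph{The case $p=2$.} Let $A$ be a small antisymmetric $N\times N$ matrix. Let $X$ be Gaussian, with standard columns $\xi_1,\xi_2$ such that $\E\{\xi_2\xi_1^T\}=A$. Put $G=A^TA$ and
\[
F(A,u)=\E\{(u^TPu)^2\}.
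\]
This is a quartic form in $u$, and it is analytic in $A$ near $0$. It is invariant under $(A,u)\mapsto(OAO^T,Ou)$ for orthogonal $O$.

By the first fundamental theorem for the orthogonal group \cite{Weyl}, invariant polynomials in $(A,u)$ are generated by complete contractions of indices. These are $\tr A^k$ and $u^TA^ku$, and they vanish for odd $k$. Applying this to each term of the Taylor series in $A$ gives
\begin{equation}\label{eq:inv}
F(A,u)=c_N\,(u^TGu)^2+(u^Tu)\,\psi_A(u)+O(\|A\|^6),
\end{equation}
where $\psi_A$ is a quadratic form and $c_N$ depends only on $N$. The appendices show that
\begin{equation}\label{eq:cN}
c_N=-\frac8{(N^2-1)(N+4)(N+6)} .
\end{equation}

Consider the linear functional that sums a quartic form over the canonical basis and subtracts $N$ times its average on the unit sphere. It annihilates $(u^Tu)\psi_A(u)$. For symmetric $H$, the spherical average of $(u^THu)^2$ is $((\tr H)^2+2\tr H^2)/(N(N+2))$. Applying the functional to (\ref{eq:inv}) therefore gives
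\[
\E\Big\{\sum_nP_{nn}^2\Big\}-\frac8{N+2}=c_N\Big[\sum_nG_{nn}^2-\frac{(\tr G)^2+2\tr G^2}{N+2}\Big]+O(\|A\|^6).
\]
For the process (\ref{eq:MA}), $A_{n+1,n}=-A_{n,n+1}=\varepsilon$ and the other entries vanish. Hence
\[
\tr G=2(N-1)\varepsilon^2,\quad\sum_nG_{nn}^2=(4N-6)\varepsilon^4,\quad\tr G^2=(6N-10)\varepsilon^4 .
\]
The bracket equals $-2(N-2)\varepsilon^4/(N+2)$. Multiplying by $N$ proves the case $p=2$.

\emph{The case $p>2$.} Let $P'$ be the projector onto the first two columns of $X$. The other columns are independent white noises. Given $P'$, the range of $I-P$ is thus a uniform subspace of dimension $N-p$ in the range of $I-P'$, which has dimension $N-2$. Consequently
\[
\E\{(1-P_{nn})^2\mid P'\}=\frac{(N-p)(N-p+2)}{(N-2)N}\,(1-P'_{nn})^2 .
\]
Sum over $n$ and use $\tr P=p$, $\tr P'=2$. The excess of $\E\{\hat B_p\}$ over its value (\ref{eq:white}) at $\varepsilon=0$ is then the bivariate excess multiplied by this fraction.
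\end{proof}

\section{Particular case: embedding of an oversampled process}\label{sec:embed}

The excess in Theorem~\ref{th:multi} settles Problem P, but it is only of order $N^{-3}$. A large excess appears with the time embedding of \cite{EMC},
\[
x(n)=\big(y(n\delta+1),\dots,y(n\delta+p)\big)^T ,
\]
where the integer $\delta\ge1$ is fixed. Let $y$ be Gaussian with a flat spectrum on $[-\varepsilon,\varepsilon]$. Its covariance is square-summable for each $\varepsilon>0$. Let $\mathcal P_k$ denote the Legendre polynomials, and set
\[
K_p(t)=\sum_{k=0}^{p-1}(2k+1)\mathcal P_k(t)^2,\qquad\Lambda_p=\frac12\int_{-1}^1K_p(t)^2\,dt .
\]

\begin{theorem}\label{th:embed}
For this embedding,
\[
\boxed{\;\lim_{N\to\infty}\ \lim_{\varepsilon\to0}\ \E\{\hat B_p(N)\}=\Lambda_p .\;}
\]
We have $\Lambda_5>38$, whereas $p(p+2)=35$ for $p=5$. Moreover, $\Lambda_p/p^2\to\infty$ as $p\to\infty$.
\end{theorem}

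\begin{proof}
Write $y(k)=\zeta(\varepsilon k)$, where $\zeta$ has a flat spectrum on $[-1,1]$ and hence smooth paths. The derivatives $\zeta^{(k)}(0)$, $0\le k\le2p-2$, have a joint density. The Hankel matrix $H=[\zeta^{(i+j)}(0)]_{0\le i,j<p}$ is therefore invertible almost surely.

Replace the columns of $X$ by their successive differences of order $j=0,\dots,p-1$, divided by $\varepsilon^j$. This does not change $P$. The new matrix $X'$ has entries $\zeta_{j,\varepsilon}(\varepsilon\delta n)$, where $\zeta_{j,\varepsilon}\to\zeta^{(j)}$ locally uniformly, together with all derivatives. Taylor's formula gives, for fixed $N$,
\[
X'=VD_\varepsilon H_\varepsilon+O(\varepsilon^p).
\]
Here $V=[n^i]_{1\le n\le N,\,0\le i<p}$, $D_\varepsilon=\operatorname{diag}((\varepsilon\delta)^i/i!)$ and $H_\varepsilon\to H$. Hence $X'(D_\varepsilon H_\varepsilon)^{-1}=V+O(\varepsilon)$. Almost surely, $P$ tends to the projector $P^0$ onto polynomial sequences of degree less than $p$. As $\hat B_p\le Np$, its mean tends to $N\sum_n(P^0_{nn})^2$.

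Rescale time to $t_n=-1+(2n-1)/N$. As $N\to\infty$, the Gram matrix of $1,t,\dots,t^{p-1}$ under the uniform measure on the $t_n$ tends to their Gram matrix under $dt/2$. Thus $NP^0_{nn}-K_p(t_n)\to0$ uniformly in $n$, which gives the limit $\Lambda_p$.

For $p=5$,
\[
K_5(t)=\tfrac{25}{64}\big(9-36t^2+294t^4-644t^6+441t^8\big),
\]
and integration gives $\Lambda_5=38.41\ldots$ Finally, Laplace's asymptotic formula for $\mathcal P_k$ \cite[Th.~8.21.2]{Szego} yields $K_p(t)/p\to2/(\pi\sqrt{1-t^2})$ for $|t|<1$. The square of this limit is not integrable, so $\Lambda_p/p^2\to\infty$ by Fatou's lemma.
\end{proof}

\section{Concluding remarks}

For a stationary scalar Gaussian signal, color always lowers the expected kurtosis. The loss is of order $1/\nu-1/N$ for every record length, including under long memory and with spectral lines. This fails in every higher dimension. The failure can be large when a slowly varying signal is embedded in high dimension: whitening by $\hat S$ then turns the samples near the ends of the record into apparent outliers.

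Two questions are not settled here. We have not determined the supremum of $\E\{\hat B_p\}$ for $p\ge2$, nor whether it exceeds $p(p+2)$ for $p=2,3,4$. Also, our results concern the zero-mean statistic of \cite{EMC}. Subtracting the sample mean destroys the Toeplitz structure used in Lemmas~\ref{lem:diag}--\ref{lem:point}, and would require another argument.

\section{Appendices}

We prove (\ref{eq:cN}). Here $p=2$, $N\ge3$, and $\E_0$ denotes expectation under white noise. Let $Y$ be the upper $2\times2$ block of $X$ and $T$ the upper left $2\times2$ block of $P$. Put
\[
\sigma=\tr T,\qquad\kappa=\det T,\qquad Z=\sigma^2+2\tr T^2=3\sigma^2-4\kappa .
\]
Since $c_N$ does not depend on $A$, we choose $A=\varepsilon(e_2e_1^T-e_1e_2^T)$ with $\varepsilon>0$, where $(e_n)$ is the canonical basis. Identity (\ref{eq:inv}) is polynomial in $u$, so it extends to $u=e_1+\mathrm{i}e_3$. For this vector, $u^Tu=0$ and $u^TGu=\varepsilon^2$. Taking real parts,
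\begin{equation}\label{eq:iso}
\E\{(P_{11}-P_{33})^2-4P_{13}^2\}=c_N\varepsilon^4+O(\varepsilon^6).
\end{equation}

\subsection{Density of the projector}

Under white noise, the polar decomposition \cite{Chikuse} lets us write $X=VR$. Here $V$ is a uniform orthonormal $2$-frame, and $R$ is an independent $2\times2$ matrix with density proportional to $|\det R|^{N-2}e^{-\tr R^TR/2}$. The variable $\det R$ is symmetric. Since $R^TR$ is Wishart,
\[
\E_0\{(\det R)^{2k}\}=(N-1)N\cdots(N+2k-2).
\]
For positive definite $\Omega$, the substitution $R\mapsto\Omega^{-1/2}R$ gives, for any function $\chi\ge0$,
\begin{equation}\label{eq:sub}
\E_0\big\{e^{-\tr R^T(\Omega-I)R/2}\chi(\det R)\big\}=(\det\Omega)^{-N/2}\,\E_0\Big\{\chi\Big(\frac{\det R}{\sqrt{\det\Omega}}\Big)\Big\}.
\end{equation}

For our choice of $A$, the pairs $(X_{11},X_{22})$ and $(X_{12},X_{21})$ have correlations $\varepsilon$ and $-\varepsilon$. All other entries are independent. With $\beta=\varepsilon^2/(1-\varepsilon^2)$, the likelihood ratio relative to white noise is
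\[
(1+\beta)\exp\Big(-\frac\beta2\tr Y^TY+\sqrt{\beta(1+\beta)}\,\det Y\Big).
\]
Let $V_1$ be the upper block of $V$, so that $Y=V_1R$ and $T=V_1V_1^T$. Apply (\ref{eq:sub}) given $V$, with $\Omega=I+\beta V_1^TV_1$. Its determinant is $d=1+\beta\sigma+\beta^2\kappa$. For small $\beta$, the density of $P$ relative to the uniform law is therefore
\[
\rho=(1+\beta)\,d^{-N/2}\sum_{k\ge0}\binom{N-2+2k}{2k}\Big(\frac{\beta(1+\beta)\kappa}{d}\Big)^k .
\]
Expanding in $\beta$,
\begin{equation}\label{eq:rho}
\rho=\ell_\beta+\beta^2\,\frac{N(N+2)}{24}\Big[3\sigma^2-6(N-1)\sigma\kappa+(N^2-1)\kappa^2\Big]+O(\beta^3),
\end{equation}
where $\ell_\beta$ is a linear combination of $1$, $\sigma$ and $\kappa$.

\subsection{Averaging over rotations}

The law of $P$ is thus invariant under conjugation by $O(2)\times O(N-2)$. Using $P^2=P$ and $\tr P=2$, the averages over this group of $P_{11}^2$, $P_{33}^2$, $P_{11}P_{33}$ and $P_{13}^2$ are respectively
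\[
\frac Z8,\qquad\frac{8-8\sigma+Z}{N(N-2)},\qquad\frac{\sigma(2-\sigma)}{2(N-2)},\qquad\frac{\sigma-\tr T^2}{2(N-2)} .
\]
The left side of (\ref{eq:iso}) is therefore $\E_0\{\rho f\}$, with
\[
f=\frac{(N+2)(N+4)Z-32(N+2)\sigma+64}{8N(N-2)} .
\]

\subsection{Moments of $\sigma$ and $\kappa$}

Let $m_{jk}=\E_0\{\sigma^j\kappa^k\}$. We have $(\det Y)^2=\kappa(\det R)^2$, with independent factors, and $\E_0\{(\det Y)^{2k}\}=(2k)!$. Hence
\[
m_{0k}=\frac{(2k)!}{(N-1)N\cdots(N+2k-2)} .
\]
Now multiply the first two rows of a white matrix $X$ by $1+\eta$. Each eigenvalue $t$ of $T$ becomes $t+2\eta t(1-t)+O(\eta^2)$. To first order, $\sigma$ increases by $2\eta(\sigma-\sigma^2+2\kappa)$ and $\kappa$ by $2\eta\kappa(2-\sigma)$. By (\ref{eq:sub}), the density of the new projector is $1+\eta(N\sigma-4)+O(\eta^2)$. Computing the change in the mean of $\sigma^j\kappa^k$ in both ways gives
\[
(N+2j+2k)\,m_{j+1,k}=(4+2j+4k)\,m_{jk}+4j\,m_{j-1,k+1}.
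\]
Set $d_3=(N-1)N(N+2)$, $d_5=(N+1)(N+4)d_3$ and $d_6=(N+6)d_5$. The recursion yields
\begin{align*}
m_{10}&=\frac4N,& m_{20}&=\frac{8(3N-2)}{d_3},& m_{11}&=\frac{16}{d_3},\\
m_{30}&=\frac{192N(N+1)}{d_5},& m_{21}&=\frac{32(5N+8)}{d_5},& m_{12}&=\frac{288}{d_5},\\
m_{40}&=\frac{384(5N^2+10N+8)}{d_6},& m_{31}&=\frac{384(5N+14)}{d_6},& m_{22}&=\frac{576(7N+26)}{(N+3)d_6}.
\end{align*}
Substituting in the expression of $f$ gives $\E_0\{f\}=\E_0\{f\sigma\}=\E_0\{f\kappa\}=0$ and
\[
\E_0\{f\sigma^2\}=\frac{64N(N-2)}{d_6},\qquad\E_0\{f\sigma\kappa\}=\frac{64N}{d_6},\qquad\E_0\{f\kappa^2\}=\frac{192}{d_6}.
\]
Since $\beta^2=\varepsilon^4+O(\varepsilon^6)$, equations (\ref{eq:iso}) and (\ref{eq:rho}) give
\[
c_N=\frac{8N(N+2)}{d_6}\Big[N(N-2)-2N(N-1)+N^2-1\Big]=-\frac{8N(N+2)}{d_6},
\]
which is (\ref{eq:cN}).

As a check, take $N=3$. Then $T$ has eigenvalues $1$ and $t^2$, with $t$ uniform on $[0,1]$ under white noise. We find $f=\mathcal P_4(t)$ and $\rho=(1+2\beta t^2)/\sqrt{(1+\beta)(1+\beta t^2)}$. The coefficient of $\beta^2t^4$ in $\rho$ is $-5/8$, and $\int_0^1t^4\mathcal P_4(t)\,dt=8/315$. Hence $c_3=-1/63$, in agreement with (\ref{eq:cN}).

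\end{document}
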